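# The group fused LARS is a binary segmentation, and its worst-case risk grows with the number of profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group fused LARS serves as a fast substitute for the group fused Lasso when $p$ profiles of length $n$ are segmented jointly. We ask what is lost in the substitution. We show that the algorithm is exactly a binary segmentation, and that with $k$ change-points its objective value can exceed the optimum by a factor of order $\sqrt{nk}$, but no more. We then determine its worst-case risk on signals of bounded variation. For unit noise and total variation at most $\sqrt p$, the risk per entry is of order $\min\{p^{1/3}n^{-2/3},1\}$, whereas the group fused Lasso attains the minimax order $n^{-2/3}$ for every $p$. These orders are exact for uniform weights, and hold up to a logarithmic factor for the usual position-dependent weights. Pruning the selected change-points removes the factor $p^{1/3}$.

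## 1 Introduction

When many profiles are measured at the same positions, as in copy-number studies of a cohort of patients, one expects a joint segmentation to improve as profiles are added. The group fused Lasso of Bleakley and Vert [1] was designed with this aim. They proposed two algorithms for it. One solves the convex problem exactly. The other, the *group fused LARS* [1, 2], specializes the group LARS of Yuan and Lin [3] and finds $k$ change-points in $O(npk)$ operations. It is offered as an approximate solver, and it is the one applied to genomic data in [1] and in the benchmark [4].

For $p=1$ the two algorithms coincide, and the estimator is well understood. Its path can be computed by LARS [5], it has a multiscale interpretation related to unbalanced Haar wavelets [6, 7], and it attains the minimax rate on signals of bounded variation [8, 9]. For $p>1$, there are consistency results for a single change-point [1, 10], where the two algorithms still agree. There are also error bounds and recovery conditions for the exact minimizer [11, 12]. Simulations in [1] show that the LARS is less accurate than the Lasso. Beyond its first step, however, we know of no bound on its objective value or its risk. The usual Lasso arguments do not apply, because they start from the optimality of the fit.

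In this paper we ask in what sense the group fused LARS approximates the group fused Lasso. We first show that it is a recursive segmentation method, and find its worst-case approximation ratio. Our main result is its worst-case risk. With uniform weights and a bounded number of profiles, it is minimax up to a constant, although its approximation ratio is unbounded. As profiles accumulate, it loses a factor $p^{1/3}$. If $p\ge n^2$ profiles all have mean $i/n$ at position $i$, then no point of its path improves on the raw data by more than a constant factor.

Sections 2 and 3 give the notation and the two estimators. Section 4 rewrites the LARS as a binary segmentation, and Section 5 states the approximation and risk bounds. The proofs are in Annexes A–F.

## 2 Notation

Let $n\ge2$. For $F\in\mathbb R^{n\times p}$, we write $F_i$ for its $i$-th row, $\bar F_{(a,b]}$ for the average of rows $a+1,\dots,b$, and $\|F\|$ for the Frobenius norm. We call $F$ *centered* if its rows sum to zero, and set $\mathrm{TV}(F)=\sum_i\|F_{i+1}-F_i\|$. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants.

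A set $\mathcal A\subset\{1,\dots,n-1\}$ cuts $(0,n]$ into *segments* $(a,b]$. The orthogonal projection $\Pi_{\mathcal A}$ replaces each row by the average over its segment. Define
$$\mathcal C_i(F)=\frac in\sum_{j\le n}F_j-\sum_{j\le i}F_j,\qquad 0\le i\le n .$$
A centered $F$ satisfies $F_i=\mathcal C_{i-1}(F)-\mathcal C_i(F)$. The sequence $\mathcal C(\Pi_{\mathcal A}F)$ is the linear interpolant of $\mathcal C(F)$ on $\mathcal A\cup\{0,n\}$.

For $a<c<b$, the unbalanced Haar vector $\psi_{acb}$ is the unit vector given by
$$\tau_{acb}^2=\frac{(c-a)(b-c)}{b-a},\qquad \psi_{acb}=\tau_{acb}\Big(\frac{\mathbf 1_{(c,b]}}{b-c}-\frac{\mathbf 1_{(a,c]}}{c-a}\Big).$$
It satisfies
$$\mathcal C_c(F)-\frac{(b-c)\,\mathcal C_a(F)+(c-a)\,\mathcal C_b(F)}{b-a}=\tau_{acb}\,\psi_{acb}^\top F=\tau_{acb}^2\big(\bar F_{(c,b]}-\bar F_{(a,c]}\big).\tag{1}$$

## 3 Formulation

### 3.1 The group fused Lasso

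Given $Y\in\mathbb R^{n\times p}$, the group fused Lasso $\hat U_\lambda$ minimizes
$$\Phi_\lambda(U)=\tfrac12\|Y-U\|^2+\lambda\,\Omega(U),\qquad \Omega(U)=\sum_{i=1}^{n-1}w_i\|U_{i+1}-U_i\| .$$
We treat both weighting schemes of [1], and attach a number $H$ to each:

- *uniform weights*: $w_i=1$ and $H=1$;
- *balanced weights*: $w_i=2\sqrt{i(n-i)}/n$ and $H=\log(en)$.

The second is the position-dependent scheme of [1], up to a rescaling of $\lambda$. Statements apply to both unless we say otherwise. We put $N=nH$ and $w_0=w_n=0$. Then $w$ is concave and $\Omega\le\mathrm{TV}$.

Let $\|F\|_*=\max_{0<i<n}\|\mathcal C_i(F)\|/w_i$. For centered $F$, summation by parts gives
$$\langle F,U\rangle=\sum_i\langle\mathcal C_i(F),U_{i+1}-U_i\rangle\le\|F\|_*\,\Omega(U),\tag{2}$$
and $\Omega(U)$ is the maximum of the left side over $\|F\|_*\le1$. Concavity of $w$ gives $\|\Pi_{\mathcal A}F\|_*\le\|F\|_*$, and hence
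$$\Omega(\Pi_{\mathcal A}U)\le\Omega(U).\tag{3}$$

### 3.2 The group fused LARS

We index the LARS path $U_\lambda$ by the common norm $\lambda$ of the active correlations. Write $R_i(\lambda)=\mathcal C_i(Y-U_\lambda)$. The path starts at $\lambda=\infty$ with $\mathcal A=\emptyset$, and equals $\Pi_\emptyset Y$ until the first entry.

As $\lambda$ decreases, an inactive position $c$ enters $\mathcal A$ as soon as $\|R_c(\lambda)\|=\lambda w_c$. We call this level $\lambda_c$. Tied positions enter one at a time, from left to right. After an entry at level $\mu$, the fit moves toward the least-squares fit until the next entry:
$$U_\lambda=\Pi_{\mathcal A}Y+\frac\lambda\mu\,(U_\mu-\Pi_{\mathcal A}Y).\tag{4}$$
This is Algorithm 2 of [1] with step $1-\lambda/\mu$. We read its lines 4 and 8, following [3], as selecting the largest correlation and the smallest step.

Let $\mathcal A_\lambda=\{c:\lambda_c\ge\lambda\}$ and $\Pi_\lambda=\Pi_{\mathcal A_\lambda}$. By construction,
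$$\|R_i(\lambda)\|\le\lambda w_i\quad(0<i<n),\qquad\text{with equality exactly on }\mathcal A_\lambda .\tag{5}$$
The path ends at $U_0=Y$.

## 4 Implementation as a binary segmentation

Each entering position $c$ splits a current segment $(a,b]$. Write
$$\tau_c=\tau_{acb},\qquad\psi_c=\psi_{acb},\qquad y_c=\psi_c^\top Y,\qquad v_c=R_c(\lambda_c)/\lambda_c .$$
The $\psi_c$ are orthonormal, and $\|v_c\|=w_c$. Put $v_0=v_n=0$. Inside a segment $(a,b]$, we write $\bar v_i$ and $\bar w_i$ for the linear interpolations at $i$ of $(v_a,v_b)$ and $(w_a,w_b)$.

**Theorem 1.** *While $(a,b]$ is a segment,*
$$R_i(\lambda)=\lambda\bar v_i+\tau_{aib}\,\psi_{aib}^\top Y\qquad(a<i<b).\tag{6}$$
*Thus, once a segment has been created, all its later splits depend only on $v_a$, $v_b$ and the data inside it. Moreover,*
$$U_\lambda=\Pi_\emptyset Y+\sum_{c\in\mathcal A_\lambda}\Big(1-\frac\lambda{\lambda_c}\Big)\psi_cy_c=\int_\lambda^\infty\Pi_tY\,\frac{\lambda\,dt}{t^2}.\tag{7}$$

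The proof is in Annex A. It shows that the path can be computed as follows.

1. When a segment is created at level $\mu$, find the largest $\lambda\in(0,\mu]$ at which the right side of (6) has norm $\lambda w_i$ for some $i$. This takes one quadratic equation per position. If such a level exists, store it in a priority queue.
2. Take the largest stored level, split its segment, record $v_c$, and apply step 1 to the two parts.

If the first $k$ change-points form a tree with $h\le k$ levels, the cost is $O(nph+k\log k)$. For a balanced tree, the factor $k$ in $O(npk)$ thus becomes $\log k$.

## 5 Theoretical analysis

### 5.1 Approximation of the objective

**Theorem 2.** *If $p=1$, then $U_\lambda=\hat U_\lambda$. For every $p$, if $k=|\mathcal A_\lambda|\ge1$, then*
$$\Phi_\lambda(U_\lambda)\le3\sqrt{nk}\;\Phi_\lambda(\hat U_\lambda).$$
*Conversely, for $p\ge2$ and $2\le k\le n/2$, there are $Y$ and $\lambda>0$ with $|\mathcal A_\lambda|=k$ and $\Phi_\lambda(U_\lambda)\gtrsim\sqrt{nk}\,\Phi_\lambda(\hat U_\lambda)$.*

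The first assertion is the familiar scalar case. The last shows that two profiles and two change-points already give an unbounded ratio. See Annex B for the proof.

### 5.2 Worst-case risk

From now on $Y=M+W$, where $M$ is deterministic with $\mathrm{TV}(M)\le V$ and $W$ has independent $\mathcal N(0,1)$ entries. Other noise levels follow by scaling. We assume $V>0$ and write
$$\gamma=nV^2 .$$
We begin with an upper bound at every point of the path.

**Theorem 3.** *For $\lambda>0$, let $m_\lambda=(NV^2)^{1/3}+Np^2/\lambda^2+H$. Then*
$$E|\mathcal A_\lambda|\lesssim m_\lambda,\qquad E\|U_\lambda-M\|^2+E\|\Pi_\lambda Y-M\|^2\lesssim\lambda V+p\,m_\lambda .$$

The proof, in Annex C, sums over all trees the algorithm could build. A tree with many nodes requires many Haar coefficients to fall in thin spherical shells. It also requires the noise between change-points to satisfy one-sided constraints. Together, these two probabilities offset the number of trees with no logarithmic loss.

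The matching lower bound, proved in Annex D, holds for a linear trend and along the whole path at once.

**Theorem 4.** *There is an absolute constant $K$ with the following property. Let $n,p\ge K$ and $\gamma\ge Kp$, and let $M_i=(Vi/n)\,u$ for a unit vector $u\in\mathbb R^p$. With probability at least $1/2$,*
$$\inf_{\lambda>0}\ \min\big\{\|U_\lambda-M\|^2,\ \|\Pi_\lambda Y-M\|^2\big\}\gtrsim\min\{\gamma,\ p\gamma^{1/3},\ np\}.$$

Let
$$\mathcal R_{\rm LARS}=\inf_{\lambda\in[0,\infty]}\ \sup_{\mathrm{TV}(M)\le V}E\|U_\lambda-M\|^2 .$$
Define $\mathcal R_{\rm Lasso}$ in the same way, and let $\mathcal R^*$ be the minimax risk over all estimators.

**Theorem 5.** *With uniform weights, for all $n\ge2$, $p\ge1$ and $V>0$,*
$$\mathcal R^*\asymp\mathcal R_{\rm Lasso}\asymp p+\min\{p^{2/3}\gamma^{1/3},\ np\},\qquad \mathcal R_{\rm LARS}\asymp p+\min\{\gamma,\ p\gamma^{1/3},\ np\}.$$
*With balanced weights, the lower bounds are unchanged, and the upper bounds hold with an extra factor at most $\log(en)$. The lower bounds also hold for any data-dependent choice of $\lambda$.*

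The proof is in Annex E. We note four consequences.

- The natural scale is $V=\sqrt p$, which corresponds to changes of order one in each profile. With uniform weights, the risk per entry is then of order $n^{-2/3}$ for the Lasso and $\min\{p^{1/3}n^{-2/3},1\}$ for the LARS.
- For bounded $p$ and uniform weights, the LARS is minimax up to a constant, despite Theorem 2.
- By Theorem 4, neither an oracle choice of $\lambda$ nor a least-squares refit on the selected segments removes the loss.
- The loss has a simple source. On the trend, the LARS selects as many change-points as would suit the scalar signal $\langle M_i,u\rangle$, namely $\gamma^{1/3}$, whereas $(\gamma/p)^{1/3}$ would suffice. By (7), each one receives the same shrinkage in the direction of the signal as in the $p-1$ directions of pure noise.

### 5.3 Pruning the change-points

In practice, the selected change-points are pruned by dynamic programming [1, 4]. This step repairs the rate. In place of the heuristic selection rule of [1], we use a penalty of the type studied in [13]. With $q=p+\log n$, let
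$$\hat{\mathcal B}\in\operatorname*{argmin}_{\mathcal B\subset\mathcal A_\lambda}\ \|Y-\Pi_{\mathcal B}Y\|^2+32\,q\,|\mathcal B| .$$

**Theorem 6.** *For every $0<\lambda\le(Np^2/V)^{1/3}$,*
$$E\|\Pi_{\hat{\mathcal B}}Y-M\|^2\lesssim q^{2/3}(NV^2)^{1/3}+qH .$$

For uniform weights, $p\ge\log n$ and $\gamma\le n^3p$, this is the minimax order. The proof is in Annex F.

## 6 Conclusion

The group fused LARS is a binary segmentation followed by shrinkage of Haar coefficients. On signals of bounded variation it loses a factor $p^{1/3}$ relative to the group fused Lasso, and the loss disappears after pruning. With many profiles, pruning is therefore needed for the optimal rate.

These are worst-case statements. The lower bound uses a trend, and does not describe signals with a few well-separated jumps. We have not optimized the constants or measured the gap numerically, and a logarithmic factor remains open for balanced weights.

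## Annex A: Proof of Theorem 1 and technical lemmas

**Proof of Theorem 1.** The sequence $\mathcal C(Y-\Pi_{\mathcal A}Y)$ vanishes on $\mathcal A$. So (4) gives $R_c(\lambda)=\lambda v_c$ for every active $c$. The matrix $\Pi_{\mathcal A}Y-U_\lambda$ is centered and constant on segments. Hence $\mathcal C(\Pi_{\mathcal A}Y-U_\lambda)$ is the linear interpolant of the vectors $\lambda v_c$. Adding $\mathcal C(Y-\Pi_{\mathcal A}Y)$ and using (1) proves (6).

When $c$ enters, (6) gives
$$v_c=\bar v_c+\tau_cy_c/\lambda_c .\tag{8}$$
The interpolant of the $v$'s therefore changes by a hat function with peak $\tau_cy_c/\lambda_c$, which is $\mathcal C(\psi_cy_c/\lambda_c)$. By induction, the interpolant is $\mathcal C(G_\lambda)$, where
$$G_\lambda=\sum_{c\in\mathcal A_\lambda}\psi_cy_c/\lambda_c,\qquad\text{and so}\qquad\Pi_\lambda Y-U_\lambda=\lambda G_\lambda .\tag{9}$$
Since $\Pi_tY=\Pi_\emptyset Y+\sum_{c\in\mathcal A_t}\psi_cy_c$, both identities in (7) follow. ∎

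Concavity of $w$ gives $\|G_\lambda\|_*\le1$. Define
$$\mathcal E(\lambda)=\|G_\lambda\|^2=\sum_{c\in\mathcal A_\lambda}\frac{\|y_c\|^2}{\lambda_c^2},\qquad J(\lambda)=\langle G_\lambda,Y\rangle=\sum_{c\in\mathcal A_\lambda}\frac{\|y_c\|^2}{\lambda_c}.$$
Comparing term by term,
$$J(\lambda)=\lambda\mathcal E(\lambda)+\int_\lambda^\infty\mathcal E(t)\,dt .\tag{10}$$

**Lemma 7.** *If $c$ enters by splitting $(a,b]$, then*
$$\langle v_c,\bar Y_{(c,j]}-\bar Y_{(i,c]}\rangle\ge0\qquad(a\le i<c<j\le b).$$
*In particular, the numbers $J_c=\langle v_c,(\Pi_\lambda Y)_{c+1}-(\Pi_\lambda Y)_c\rangle$, $c\in\mathcal A_\lambda$, are nonnegative. Their sum is $J(\lambda)$.*

*Proof.* The fit $U_{\lambda_c}$ is constant on $(a,b]$. Apply (1) to $Y-U_{\lambda_c}$ and the triple $(i,c,j)$, and take the inner product with $v_c$. By (5) and concavity of $w$, the left side is nonnegative. The sum of the $J_c$ is $\langle G_\lambda,\Pi_\lambda Y\rangle=J(\lambda)$ by (2). ∎

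**Lemma 8.** *For a segment $I=(a,b]$ of length $L$, let $\eta_I=3\|v_b-v_a\|^2/L+4L/n^2$. If $a<c<b$ and $\bar w_c>w_c/2$, then*
$$w_c^2-\|\bar v_c\|^2\le\tau_{acb}^2\,\eta_I .$$
*If $\mathcal A_\lambda\ne\emptyset$, the sum of $\eta_I$ over its segments is at most $4\mathcal E(\lambda)$.*

*Proof.* Let $t=(c-a)/L$ and $\tau=\tau_{acb}$, so that $t(1-t)=\tau^2/L$. Then
$$w_c^2-\|\bar v_c\|^2=\big[w_c^2-(1-t)w_a^2-tw_b^2\big]+\tau^2\|v_b-v_a\|^2/L .$$
For balanced weights, the bracket equals $4\tau^2L/n^2$. For uniform weights, it vanishes if $0<a<b<n$. If $a=0$, the hypothesis forces $b<n$ and $t>1/2$, and the bracket is $1-t\le2\tau^2\|v_b-v_a\|^2/L$. The case $b=n$ is symmetric.

Finally, $\sum_I\|v_b-v_a\|^2/L=\|G_\lambda\|^2$. The first change-point $c$ alone contributes $w_c^2/\tau_c^2\ge4/n$ to $\mathcal E(\lambda)$. ∎

**Lemma 9.** *(a) If $X\sim\mathcal N(\mu,s^2I_p)$ with $s\ge1$, the density of $\|X\|$ is at most $C$.*

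*(b) Let $\xi_1,\dots,\xi_L$ be obtained by subtracting their average from $L$ independent $\mathcal N(0,I_p)$ vectors. For unit vectors $u,u'$ and $\kappa,\kappa'\ge0$, consider the events*
$$\sum_{l\le r}\langle u,\xi_l\rangle\ge-\kappa r\ \ \text{for all } r\le L,\qquad\quad\sum_{l\le r}\langle u',\xi_{L+1-l}\rangle\ge-\kappa'r\ \ \text{for all } r\le L .$$
*Their probabilities are at most $C(L^{-1/2}+\kappa)$ and $C(L^{-1/2}+\kappa')$. Their intersection has probability at most $C(L^{-1/2}+\kappa)(L^{-1/2}+\kappa')$.*

*Proof.* (a) The law of $\|X\|/s$ is a Poisson mixture of central chi laws. Their densities are uniformly bounded, by Stirling's formula.

(b) Let $T_l$ be a standard Gaussian random walk, and let $\pi_r=P(T_l\ge-\kappa l\text{ for all } l\le r)$. The Sparre Andersen identity [14, XII.7] states that
$$\sum_{j\ge0}\pi_js^j=\exp\sum_{l\ge1}\frac{s^l}{l}P(T_l\ge-\kappa l),\qquad0<s<1 .$$
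Suppose $r^{-1/2}\le\kappa\le1$, and take $s=e^{-1/r}$. The left side is at least $r\pi_r/e$. On the right, bound the probability by $\frac12+\kappa\sqrt l$ for $l\le\kappa^{-2}$, and by $1$ otherwise. The exponent is then at most $\log(r\kappa)+C$. By monotonicity in $\kappa$, we get $\pi_r\lesssim r^{-1/2}+\kappa$ for all $\kappa\ge0$.

We may assume $L\ge3$. Put $r=\lfloor L/3\rfloor$ and consider the $2r$ variables $\langle u,\xi_l\rangle$ and $\langle u',\xi_{L+1-l}\rangle$, $l\le r$. Their covariance has two eigenvalues $1-r(1\pm\langle u,u'\rangle)/L\in[\frac13,1]$, and the others equal $1$. Their joint density is thus at most three times the standard Gaussian density. This reduces the claims to two independent walks. ∎

**Lemma 10.** *For every $\lambda>0$, we can write $W=W'+W''$, where $W''$ is centered, $\|W''\|_*\le\lambda$, and $E\|W'\|^2\lesssim pH+Np^2/\lambda^2$.*

*Proof.* Start with uniform weights, and expand $W$ in the Haar basis given by repeated bisection. Depth $j$ has at most $2^j$ vectors, with disjoint supports and $\tau^2\le n2^{-j}$. Let $j_0\ge0$ be minimal with $7\sqrt{np2^{-j_0}}\le\lambda$.

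For each $r\ge0$, put into $W''$ the terms of depth $j_0+r$ whose coefficient $z$ satisfies $\|z\|\le2^{r/4}\sqrt p$. Then
$$\|W''\|_*\le\sqrt{np2^{-j_0}}\,\sum_{r\ge0}2^{-r/4}\le\lambda .$$
Since $E\|z\|^8\lesssim p^4$, a term of depth $j_0+r$ contributes at most $Cp2^{-3r/2}$ to $E\|W'\|^2$. Hence $E\|W'\|^2\lesssim p2^{j_0}\lesssim p+np^2/\lambda^2$.

For balanced weights, cut $(0,n]$ at the points $2^j$ and $n-2^j$ with $2^j\le n/2$. This gives $O(H)$ blocks, and $w_i^2\ge L/n$ in the interior of a block of length $L$. Apply the uniform result to each block, with $\lambda\sqrt{L/n}$ in place of $\lambda$. ∎

## Annex B: Proof of Theorem 2

By (7) and Lemma 7, the jump of $U_\lambda$ at an active $c$ has nonnegative inner product with $v_c$. For $p=1$, this and (5) are the optimality conditions for $\Phi_\lambda$.

**Upper bound.** Write $U=U_\lambda$, $\hat U=\hat U_\lambda$, $r=Y-\hat U$ and $\Phi^*=\Phi_\lambda(\hat U)$. By (7), $U=AY$, where $A$ is an average of the projections $\Pi_t$, $t\ge\lambda$. Hence $\langle Y-U,U\rangle\ge0$. Using (2) and (5),
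$$\|Y-U\|^2\le\langle Y-U,\hat U+r\rangle\le\lambda\Omega(\hat U)+\tfrac12\|Y-U\|^2+\tfrac12\|r\|^2 .$$
So $\frac12\|Y-U\|^2\le\Phi^*$.

The matrix $Ar$ has at most $k$ jumps, so (3) gives $\Omega(U)\le\Omega(\hat U)+2\sqrt k\,\|r\|$. We also have $\|r\|_*\ge\lambda$. This follows from the optimality conditions if $\hat U$ has a jump, and from $k\ge1$ otherwise. By (1), $\|r\|_*\le\sqrt n\,\|r\|/2$. Therefore
$$\lambda\Omega(U)\le\lambda\Omega(\hat U)+\sqrt{nk}\,\|r\|^2\le2\sqrt{nk}\,\Phi^* .$$
Adding the two bounds proves the claim.

**Lower bound.** Take consecutive integers $c_1<\dots<c_k$ in $[n/4,3n/4]$, and levels $3\ge\lambda_{c_1}>\dots>\lambda_{c_k}\ge2$. These define sets $\mathcal A_t$ and projections $\Pi_t$. With $\phi=(nk)^{-1/2}$, put
$$v_{c_j}=w_{c_j}\big(\cos\phi,\ (-1)^j\sin\phi,\ 0,\dots,0\big).$$
Let $G$ be the centered matrix for which $\mathcal C(G)$ is the linear interpolant of these vectors and $v_0=v_n=0$. Set
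$$Y=\int_0^\infty\Pi_tG\,dt,\qquad U_\lambda=\int_\lambda^\infty\Pi_tG\,dt .$$
The integrands vanish for $t>3$. We have $\Pi_\lambda Y-U_\lambda=\lambda\Pi_\lambda G$, which gives (4). Also $\|\mathcal C_i(\Pi_tG)\|\le w_i$, with equality exactly on $\mathcal A_t$, because inactive positions lie in the first or last segment. Integrating over $t\in(0,\lambda)$ gives (5). So $U_\lambda$ is the LARS path of $Y$.

Take $\lambda=1$. The jump of $\Pi_tG$ at $c$ is $(2\mathcal C_c-\mathcal C_{c-1}-\mathcal C_{c+1})(\Pi_tG)$. At $c_j$, its second coordinate is zero or has sign $(-1)^j$. For $t\le2$, it has absolute value at least $w_{c_j}\sin\phi$. Thus $\Phi_1(U_1)\ge\Omega(U_1)\gtrsim k\phi$. On the other hand,
$$\Phi_1(\hat U_1)\le\tfrac12\|Y\|^2\lesssim\|G\|^2\lesssim n^{-1}+k(n^{-2}+\phi^2)\lesssim n^{-1}.$$
The ratio is at least of order $nk\phi=\sqrt{nk}$. ∎

## Annex C: Proof of Theorem 3

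Let $Z(\lambda)=\sum_{c\in\mathcal A_\lambda}\|\psi_c^\top W\|^2$. By (2) and (10),
$$J=\langle G_\lambda,M\rangle+\langle G_\lambda,W\rangle\le V+\sqrt{JZ/\lambda},$$
and hence
$$J(\lambda)\le2V+Z(\lambda)/\lambda .\tag{11}$$
The main step is a bound in the other direction.

**Lemma 11.** *Let $m\ge H$ and $B(m)=m^{3/2}N^{-1/2}$, and assume $V\le B(m)$. With probability at least $1-e^{-m}$, every $\lambda>0$ with $J(\lambda)\le B(m)$ satisfies*
$$|\mathcal A_\lambda|+Z(\lambda)/p\le C_0m,$$
*where $C_0$ is an absolute constant.*

*Proof.* Put $\theta=m/N\ge1/n$ and $B=B(m)=m\sqrt\theta$.

A *tree* $\mathcal T$ is a set $\mathcal A$ of $k\ge1$ positions, together with a binary tree recording which segment each position splits. Each set carries at most $4^k$ trees. Fix one. The vectors $\psi_c$ are then deterministic. The $y_c=\psi_c^\top Y$ are independent Gaussian vectors, and they are independent of $\xi=W-\Pi_{\mathcal A}W$. Put $Z_{\mathcal T}=\sum_c\|\psi_c^\top W\|^2$.

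Let $E_{\mathcal T}$ be the event that, at some level $\lambda$, the LARS has built exactly $\mathcal T$ and $J(\lambda)\le B$. By Markov's inequality, it suffices to prove
$$\sum_{\mathcal T}E\big[\mathbf 1_{E_{\mathcal T}}\,e^{k+Z_{\mathcal T}/(4p)}\big]\le e^{Cm}.\tag{12}$$

We reconstruct the state of the algorithm from the $y_c$, starting at the root. Let $\mu_c$ be the level of the parent of $c$, with $\mu_c=\infty$ at the root. Let $\lambda_c$ be the largest positive solution $t\le\mu_c$ of $\|t\bar v_c+\tau_cy_c\|=tw_c$, and define $v_c$ by (8). If there is no solution, take $\lambda_c=1$ and any fixed $v_c$ of norm $w_c$.

By Theorem 1, these are the true values on $E_{\mathcal T}$. Note that $\mu_c$ and $\bar v_c$ depend only on the coefficients of strict ancestors of $c$. The numbers $J_c$ of Lemma 7 are also functions of $(y_c)_{c\in\mathcal A}$.

*Step 1: the coefficients.* Define
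$$g_c=\begin{cases}w_c\|y_c\|/\tau_c&\text{if }\bar w_c\le w_c/2,\\ w_c\tau_c^{-2}\big(\mu_cw_c-\|\mu_c\bar v_c+\tau_cy_c\|\big)&\text{otherwise.}\end{cases}$$
The case depends only on $\mathcal T$, and the root falls in the first case. We claim that, on $E_{\mathcal T}$,
$$g_c\ge0\ \text{ for all }c,\qquad\sum_cg_c\le6B .\tag{13}$$
Nonnegativity follows from (5) and (6). In the first case, (8) gives $\tau_c\|y_c\|\ge\lambda_cw_c/2$, so $g_c\le2\|y_c\|^2/\lambda_c$.

In the second case, consider
$$f(t)=\frac{t^2w_c^2-\|t\bar v_c+\tau_cy_c\|^2}{t}=t\,(w_c^2-\|\bar v_c\|^2)-2\tau_c\langle\bar v_c,y_c\rangle-\frac{\tau_c^2\|y_c\|^2}{t}.$$
We have $f(\lambda_c)=0$ and $\tau_c^2g_c\le f(\mu_c)$. If $I$ is the segment split by $c$, Lemma 8 gives
$$g_c\le(\mu_c-\lambda_c)\,\eta_I+\|y_c\|^2/\lambda_c .$$
The interval $I$ is a segment of $\mathcal A_t$ for $\lambda_c<t\le\mu_c$. By Lemma 8 and (10), the terms $(\mu_c-\lambda_c)\eta_I$ therefore sum to at most $4\int_\lambda^\infty\mathcal E\le4J(\lambda)$. This proves (13).

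Let $D$ be the event that (13) holds, that all $J_c\ge0$, and that $\sum J_c\le B$. It depends only on the $y_c$, and it contains $E_{\mathcal T}$.

Reweighting the law of the $y_c$ by $e^{Z_{\mathcal T}/(4p)}$ has normalizing constant $(1-\frac1{2p})^{-kp/2}\le2^k$. It leaves them independent isotropic Gaussians, with variance at least one. Reveal them with ancestors first. By Lemma 9(a), the conditional density of $g_c$ is at most $C\tau_c/w_c$. The simplex (13) has volume $(6B)^k/k!$, so
$$E\big[\mathbf 1_D\,e^{Z_{\mathcal T}/(4p)}\big]\le\frac{(CB)^k}{k!}\prod_c\frac{\tau_c}{w_c}.\tag{14}$$

*Step 2: the noise inside segments.* Let $L_c^-$ and $L_c^+$ be the lengths of the segments of $\mathcal A$ to the left and right of $c$. Let $x_c$ be $J_c$ plus the total variation of $M$ inside these two segments. On $D$, we have $\sum x_c\le3B$.

On $E_{\mathcal T}$, Lemma 7 gives $\langle v_c,\bar Y_{(c,c+r]}-\bar Y_{(c,c+L_c^+]}\rangle\ge-J_c$ for $r\le L_c^+$, and the mirror inequality on the left. Subtracting the signal and using $w_c\le1$, we obtain
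$$\sum_{l\le r}\Big\langle\frac{v_c}{w_c},\xi_{c+l}\Big\rangle\ge-\frac{rx_c}{w_c}\quad(r\le L_c^+),\qquad\sum_{l\le r}\Big\langle-\frac{v_c}{w_c},\xi_{c+1-l}\Big\rangle\ge-\frac{rx_c}{w_c}\quad(r\le L_c^-).$$
The restrictions of $\xi$ to different segments are independent. By Lemma 9(b), on $D$,
$$P\big(E_{\mathcal T}\mid(y_c)\big)\le C^k\prod_c\prod_\pm(L_c^\pm)^{-1/2}\Big(1+\frac{x_c\sqrt{L_c^\pm}}{w_c}\Big).$$
The last factor is at most $(1+x_c/\sqrt\theta)(1+\theta L_c^\pm/w_c^2)$. We have $\prod_c(1+x_c/\sqrt\theta)\le e^{3m}$ and, for each sign,
$$\prod_c(1+\theta L_c^\pm/w_c^2)\le e^{2m}.$$
For uniform weights, this follows from $\sum_cL_c^\pm\le n$. For balanced weights, use $w_c^{-2}\le n/c+n/(n-c)$ and $\theta n\ge1$ to get
$$1+\theta L_c^+/w_c^2\le(1+L_c^+/c)^{\theta n}\exp\big(\theta nL_c^+/(n-c)\big).$$
Here $\prod_c(1+L_c^+/c)\le n$ by telescoping, and $\sum_cL_c^+/(n-c)\le H$. The other sign is symmetric. We conclude that
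$$P\big(E_{\mathcal T}\mid(y_c)\big)\le\mathbf 1_D\,C^ke^{10m}\prod_c(L_c^-L_c^+)^{-1/2}.\tag{15}$$

*Step 3: the sum over trees.* By telescoping, $\prod_c\tau_c^2$ is the product of the $k+1$ segment lengths divided by $n$. Hence $\prod_c\tau_c(L_c^+)^{-1/2}\le1$. By (14) and (15), the term of (12) indexed by $\mathcal T$ is at most
$$e^{10m}\,\frac{(CB)^k}{k!}\prod_{c\in\mathcal A}\frac1{w_c\sqrt{L_c^-}}.\tag{16}$$

Let $t_c=\sum_{1\le i\le c}w_i^{-2}$, so that $t_{n-1}\le N$. For $0\le a<c<n$,
$$(c-a)/w_c^2\ge\min\{(t_c-t_a)/2,\ n/8\}.$$
This is clear for uniform weights. For balanced weights and $a\ge c/2$, we have $w_i^2\ge w_c^2/2$ on $(a,c]$. For $a<c/2$, use $w_c^{-2}\ge n/(4c)$.

Since $t_c-t_{c-1}=w_c^{-2}$, comparison with the integral of a decreasing function gives
$$\sum_{c>a}\frac{e^{-\theta(t_c-t_a)}}{w_c\sqrt{c-a}}\le\int_0^\infty e^{-\theta s}\Big(\sqrt{2/s}+\sqrt{8/n}\Big)\,ds\le\frac C{\sqrt\theta}.$$
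The product of the factors $e^{-\theta(t_c-t_a)}$ over consecutive elements of $\{0\}\cup\mathcal A$ is at least $e^{-m}$. Summing over the positions one at a time therefore yields
$$\sum_{|\mathcal A|=k}\ \prod_{c\in\mathcal A}\frac1{w_c\sqrt{L_c^-}}\le e^m\Big(\frac C{\sqrt\theta}\Big)^k .$$
As $B/\sqrt\theta=m$, the sum of (16) over all trees is at most $e^{11m}\sum_k(Cm)^k/k!$. This proves (12). ∎

**The number of change-points.** Fix $\lambda$. We have $V\le B(m_\lambda)$ and $p/\lambda\le\sqrt{m_\lambda/N}$. So there is an absolute $C_1\ge1$ such that
$$2V+C_0pm/\lambda\le B(m/2)\qquad\text{for all }m\ge C_1m_\lambda .$$
Fix such an $m$. With probability at least $1-Ce^{-m}$, the conclusion of Lemma 11 holds for all of $m,2m,4m,\dots$ On this event, let $j\ge0$ be minimal with $J(\lambda)\le B(2^jm)$. Lemma 11 and (11) give $J(\lambda)\le B(2^{j-1}m)$, which forces $j=0$. Hence $|\mathcal A_\lambda|+Z(\lambda)/p\le C_0m$. Integrating this tail bound gives
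$$E|\mathcal A_\lambda|\lesssim m_\lambda,\qquad EZ(\lambda)\lesssim p\,m_\lambda .$$

**The risk.** Let $\Delta=M-\Pi_\lambda M$. By (5) and (9), $\|Y-\Pi_\lambda Y\|_*\le2\lambda$. By (3), $\Omega(\Delta)\le2V$. With the decomposition of Lemma 10,
$$\|\Delta\|^2=\langle Y-\Pi_\lambda Y,M\rangle-\langle W,\Delta\rangle\le4\lambda V+\|W'\|\,\|\Delta\| .$$
Therefore
$$E\|M-\Pi_\lambda M\|^2\lesssim\lambda V+pH+Np^2/\lambda^2 .\tag{17}$$
Next, $E\|\Pi_\lambda W\|^2=p+EZ(\lambda)$. Finally, (9)–(11) give
$$\|\Pi_\lambda Y-U_\lambda\|^2=\lambda^2\mathcal E(\lambda)\le\lambda J(\lambda)\le2\lambda V+Z(\lambda).$$
The triangle inequality completes the proof. ∎

## Annex D: Proof of Theorem 4

Let $\Lambda=nV$ and $S_i=W_1+\dots+W_i$. Set
$$\varepsilon_1=1/2500,\qquad\varepsilon=\varepsilon_1e^{-1600},\qquad L_0=\big\lceil C_2\max(1,n/V)^{2/3}\big\rceil .$$
The constant $C_2\ge2$ is fixed in Step 1, and $K$ is chosen last. Note that $\Lambda\ge\sqrt{Knp}$, and that $n/L_0\ge\min(n,\gamma^{1/3})/(2C_2)$ is large when $K$ is. A superscript $\perp$ denotes projection of the rows onto the orthogonal complement of $u$.

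**Step 1: three events.**

(i) Let $\nu=\max_i\|S_i\|$. By Doob's inequality, $\nu\le10\sqrt{np}$ with probability at least $0.99$. For large $K$, this gives
$$\max(\nu,\sqrt{np})\le\varepsilon^2\Lambda/32 .\tag{18}$$

(ii) Let $Q_{ij}=\langle S_i,S_j\rangle-p\min(i,j)$. For $\ell\in\{L_0,2L_0,4L_0,\dots\}$ with $\ell\le n$, and $s\in\{0,\ell,2\ell,\dots\}$ with $s<n$, put
$$\Gamma_{s,\ell}=\max_j|\langle u,S_j-S_s\rangle|+(np)^{-1/2}\max_{i,j}|Q_{ij}-Q_{is}| ,$$
where $0\le i\le n$ and $s\le j\le\min(s+3\ell,n)$.

We claim that $E\Gamma_{s,\ell}\lesssim\sqrt\ell$. For the first term, this is Doob's inequality. For the second, we use the standard decoupling of a Gaussian quadratic form. Let $\tilde S$ be an independent copy of $S$. Symmetrize by Jensen's inequality, then replace $(S,\tilde S)$ by $(S+\tilde S,S-\tilde S)/\sqrt2$. This gives
$$E\max_{i,j}|Q_{ij}-Q_{is}|\le2E\max_{i,j}|\langle S_i,\tilde S_j-\tilde S_s\rangle|\le8\sqrt{3np\ell},$$
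where the last step applies Doob's $L^2$ inequality in each index.

Hence $\Gamma=\sum_{s,\ell}\Gamma_{s,\ell}/\ell$ satisfies $E\Gamma\lesssim nL_0^{-3/2}\le C_2^{-3/2}V$. Choose $C_2$ so that $18\Gamma\le V/100$ with probability at least $0.9$.

(iii) Fix at least $0.15\,n/L_0$ disjoint blocks of $3L_0$ consecutive integers in $[n/4,3n/4]$. Call a block *good* if
$$\|S_j^\perp-S_i^\perp\|^2\ge(j-i)\,p/4$$
for every $i$ in its first third and every $j$ in its last third.

Gordon's inequality [15] states the following. If $T$ is a set of unit vectors with Gaussian width $\omega=E\max_{x\in T}\langle g,x\rangle$, and $X$ is a standard Gaussian matrix with $d$ rows, then $\min_{x\in T}\|Xx\|\ge\sqrt{d-1}-\omega-t$ with probability at least $1-e^{-t^2/2}$.

The vectors $\mathbf 1_{(i,j]}/\sqrt{j-i}$ of one block have width at most $4\sqrt3$, by Doob's inequality. Taking $d=p-1$, each block is good with probability at least $0.999$ for large $K$. So, with probability at least $0.9$, at most $0.01\,n/L_0$ blocks fail to be good.

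The three events hold together with probability at least $1/2$. The rest of the proof is deterministic.

**Step 2: large levels.** If $(a,b]$ is a segment of $\mathcal A_t$ and $a\le c\le b$, then
$$\mathcal C_c(Y-\Pi_tY)=\frac{V(c-a)(b-c)}{2n}\,u+\frac{(b-c)S_a+(c-a)S_b}{b-a}-S_c .\tag{19}$$
Average this over $t\ge\lambda$ as in (7). For $c\in\mathcal A_\lambda$, we get
$$\lambda v_c=r_cu+\sum_{i\in\mathcal A_\lambda\cup\{n\}}\alpha_{ci}S_i,\qquad0\le r_c\le\frac{Vc}2,\qquad\sum_i|\alpha_{ci}|\le2 .\tag{20}$$
In particular, $|r_c-\lambda w_c|\le2\nu$.

Suppose $\lambda\ge\varepsilon\Lambda/2$ and $\varepsilon^2n/8\le c\le\varepsilon^2n/4$. Then $w_c\ge\sqrt{2c/n}\ge\varepsilon/2$, so (18) gives
$$\lambda w_c\ge\varepsilon^2\Lambda/4>Vc/2+2\nu .$$
No such $c$ is therefore active. Both $U_\lambda$ and $\Pi_\lambda Y$ are constant on an interval of length of order $n$, and their squared errors are at least of order $\gamma$.

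**Step 3: small levels.** Now let $F$ be $U_{\lambda'}$ or $\Pi_{\lambda'}Y$, with $\lambda'\le\varepsilon\Lambda/2$. By (7),
$$\psi_c^\top F=\beta_cy_c\quad\text{with }\beta_c\ge\tfrac12,\qquad c\in\mathcal A_{\varepsilon\Lambda}.\tag{21}$$
We may assume $\|F-M\|^2\le\varepsilon\gamma=\varepsilon\Lambda V$, as otherwise we are done. For $J=J(\varepsilon\Lambda)$, relations (2), (10) and (21) give
$$J/2\le\langle G_{\varepsilon\Lambda},F\rangle\le V+\|G_{\varepsilon\Lambda}\|\,\|F-M\|\le V+\sqrt{JV}.$$
Hence $J\le8V$. Since $\log(\varepsilon_1/\varepsilon)=1600$, identity (10) provides a level $\lambda\in[\varepsilon\Lambda,\varepsilon_1\Lambda]$ with
$$\lambda\mathcal E(\lambda)\le V/200 .$$

**Step 4: most central segments at this level are short.** Let $I=(a,b]$ be a segment of $\mathcal A_\lambda$ of length $L\ge2$. Put
$$c=a+\lfloor L/2\rfloor,\qquad\tau=\tau_{acb},\qquad\delta=\bar W_{(c,b]}-\bar W_{(a,c]}.$$
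Then $\tau^2\ge2L/9$. By (5) and (6),
$$\Big\|\lambda\bar v_c+\tau^2\Big(\frac{VL}{2n}u+\delta\Big)\Big\|\le\lambda w_c .\tag{22}$$
As $\tau^2\|\delta\|\le2\nu$, this gives $VL^2/(9n)\le4\lambda$. Hence $L\le n/8$.

Call $I$ *long* if $L\ge L_0$ and $[a,b]$ meets $[n/4,3n/4]$. For such a segment, $a,b\in[n/8,7n/8]$, so $w_a,w_b\ge5/8$. By (18) and (20),
$$\langle\bar v_c,u\rangle\ge5/8-4\nu/\lambda\ge1/2 .$$
Square (22), discard the squared norm of its second term, and apply Lemma 8. This yields
$$\frac{VL}{4n}\le|\langle\bar v_c,\delta\rangle|+\frac\lambda2\,\eta_I .\tag{23}$$

No index in the sum in (20) lies strictly between $a$ and $b$. Since $r_a,r_b\le2\lambda$ and $\lambda\ge\sqrt{np}$,
$$|\langle\bar v_c,\delta\rangle|\le2|\langle u,\delta\rangle|+2(np)^{-1/2}\max_{i\notin(a,b)}|\langle S_i,\delta\rangle| .$$
For $i\notin(a,b)$, the function $\min(i,\cdot)$ is affine on $[a,b]$, so
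$$\langle S_i,\delta\rangle=\frac{Q_{ib}-Q_{ic}}{b-c}-\frac{Q_{ic}-Q_{ia}}{c-a}.$$
Take the scale $\ell$ with $\ell\le L<2\ell$, and let $s=\ell\lfloor a/\ell\rfloor$. Then $[a,b]\subset[s,s+3\ell]$, and
$$|\langle\bar v_c,\delta\rangle|\le4\Gamma_{s,\ell}/\tau^2\le18\,\Gamma_{s,\ell}/\ell .$$
Distinct long segments have distinct pairs $(s,\ell)$. Summing (23) over them gives
$$\frac V{4n}\sum_{I\text{ long}}|I|\le18\Gamma+2\lambda\mathcal E(\lambda)\le\frac V{50}.$$
The long segments thus have total length at most $0.08\,n$.

**Step 5: the fitted noise.** A third of a block that contains no change-point lies inside a long segment. There are at most $0.08\,n/L_0$ such thirds. Hence at least $0.06\,n/L_0$ good blocks contain a change-point $i$ in their first third and a change-point $j$ in their last third.

Choose one such pair in each of these blocks. The vectors $\mathbf 1_{(i,j]}/\sqrt{j-i}$ are orthonormal and lie in the range of $\Pi_\lambda$. Since $M^\perp=0$ and $F$ has the same column means as $Y$, (21) gives
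$$\|F-M\|^2\ge\|F^\perp\|^2\ge\tfrac14\|\Pi_\lambda W^\perp\|^2\gtrsim\frac{pn}{L_0}\gtrsim p\min(n,\gamma^{1/3}).\qquad∎$$

## Annex E: Proof of Theorem 5

**The Lasso.** Let $\Delta=\hat U_\lambda-M$. Optimality of $\hat U_\lambda$, together with (2) and Lemma 10, gives
$$\|\Delta\|^2\le\langle W,\Delta\rangle+\lambda\Omega(M)-\lambda\Omega(\hat U_\lambda)\le\|W'\|\,\|\Delta\|+2\lambda V .$$
Hence $E\|\Delta\|^2\lesssim\lambda V+pH+Np^2/\lambda^2$. The choice $\lambda=(Np^2/V)^{1/3}$ gives a risk of order at most $pH+p^{2/3}(H\gamma)^{1/3}$. The choice $\lambda=0$ gives $np$.

**The minimax lower bound.** We use the usual hypercube argument. Let
$$m=\big\lfloor\min\{(\gamma/p)^{1/3}/C_3,\ n/2\}\big\rfloor ,$$
and let $\varphi_0=\mathbf 1/\sqrt n$. If $m\ge1$, take $m$ disjoint intervals of length $\lfloor n/m\rfloor$, and let $\varphi_1,\dots,\varphi_m$ be the Haar vectors that split them at their midpoints.

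For $\beta_j\in\{-1,1\}^p$, the matrix $M=\sum_{j=0}^m\varphi_j\beta_j$ satisfies $\mathrm{TV}(M)\le Cm^{3/2}\sqrt{p/n}$. This is at most $V$ when $C_3$ is large. Under the uniform prior, each of the $(m+1)p$ signs is observed in independent unit Gaussian noise, and contributes a positive constant to the Bayes risk. So $\mathcal R^*\gtrsim(m+1)p$, which is the stated order.

**The LARS.** Theorem 3 with $\lambda=p(N/V)^{1/3}$ gives a risk of order at most $pH+p(H\gamma)^{1/3}$. The choices $\lambda=\infty$ and $\lambda=0$ give at most $p+\gamma$ and $np$.

If $n,p\ge K$ and $\gamma\ge Kp$, the lower bound follows from Theorem 4 and $\mathcal R^*\gtrsim p$. If $n<K$ or $\gamma<Kp$, the claimed order is $p$. If $p<K$, it is at most a constant times the minimax order. In these remaining cases, the minimax lower bound suffices. Both lower bounds allow $\lambda$ to depend on the data. ∎

## Annex F: Proof of Theorem 6

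We follow the standard argument for penalized least squares [13]. Let
$$\zeta=\max_{\mathcal B}\big(\|\Pi_{\mathcal B}W\|^2-8q(|\mathcal B|+1)\big)_+ ,$$
where the maximum is over all sets of positions. Then
$$Ee^{\zeta/4}\le1+\sum_{k\ge0}n^k\,2^{(k+1)p/2}e^{-2q(k+1)}\le C,$$
so $E\zeta\le C$.

Write $\hat F=\Pi_{\hat{\mathcal B}}Y$. For any $F$ whose jumps lie in a set $\mathcal B\subset\mathcal A_\lambda$, the definition of $\hat{\mathcal B}$ gives
$$\|\hat F-M\|^2\le\|F-M\|^2+2\langle W,\hat F-F\rangle+32q(|\mathcal B|-|\hat{\mathcal B}|).$$
The middle term is at most $4\|\Pi_{\mathcal B\cup\hat{\mathcal B}}W\|^2+\frac14\|\hat F-F\|^2$. Therefore
$$\|\hat F-M\|^2\le3\|F-M\|^2+64q(2|\mathcal B|+1)+8\zeta .\tag{24}$$

Let $m=\lceil(\gamma/q)^{1/3}\rceil$. Cut wherever the cumulative variation of $M$ crosses a multiple of $V/m$, and average over the pieces. This gives a matrix $M'$ with at most $m$ jumps and $\|M'-M\|^2\le\gamma/m^2$.

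The matrix $F=\Pi_\lambda M'$ has at most $2m$ jumps, all in $\mathcal A_\lambda$. Let $\lambda_*=(Np^2/V)^{1/3}$. Since $\mathcal A_{\lambda_*}\subset\mathcal A_\lambda$,
$$\|F-M\|\le\|M'-M\|+\|M-\Pi_{\lambda_*}M\| .$$
Insert this in (24), take expectations, and apply (17) at $\lambda_*$. ∎
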